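# Hedged Sparse Proximate Factors: A Distribution-Free Bound and Its Converse

Claude

*Autonomous unpublished manuscript*

### Abstract

Proximate factors replace each of $K$ latent factors by a portfolio of $m$ cross-section units. The multi-factor guarantee of Pelger and Xiong requires large loadings that do not overlap and have asymptotically independent tails, and it contains an unevaluated correction term. We remove both requirements and the correction term by rotating the estimated loadings before thresholding them. Our setting has strong factors of distinct strengths, errors with well-conditioned covariance and concentrated sample moments, and $m\ge K$. For i.i.d. loadings, or i.i.d. groups of loadings, we prove an explicit probabilistic lower bound for the generalized correlation that holds for any dependence between the loadings on different factors. Its price is that $m-K+1$ replaces $m$. A converse bounds every sparse construction in terms of the same quantiles. We show by example that plain thresholding can be inconsistent where the new estimator is consistent. For Gaussian loadings, uncorrelated homoskedastic errors and fixed $m$, we find the exact optimal constant and attain it. Plain thresholding misses it whenever $K\ge2$.

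**Keywords:** Factor Analysis, Principal Components, Sparse Weights, Extreme Value Theory, Generalized Correlation

**JEL classification:** C14, C38, C55, G12

## 1 Introduction

Principal component analysis (PCA) recovers the latent factors of a large panel (Bai and Ng, 2002; Bai, 2003), but every unit enters every estimated factor. Pelger and Xiong (2018, 2022) obtain interpretable substitutes by keeping the $m$ largest weights of each factor. They measure accuracy by the generalized correlation $\rho\in[0,K]$ with the population factors. Their main result (2018, Theorem 2) is

$$
\lim P\Big(\rho\ge K-\frac{(1+h(m))\sigma_e^2}{m\underline\gamma^2}\sum_{j=1}^K\frac1{s_ju_{j,N}^2(\tau)}\Big)\ge\prod_{j=1}^K\big(1-G^*_{j,m}(\tau)\big)-\lim P\big(\sigma_{\min}(B)<\underline\gamma\big).\tag{1}
$$

Here $s_j$ is the strength of factor $j$, and $u_{j,N}(\tau)$ is an extreme quantile of its standardized loading. The function $G^*_{j,m}$ is the limit law of the $m$-th largest absolute loading, and $(1+h(m))\sigma_e^2$ bounds the noise variance. The matrix $B$ records the exposures of the thresholded portfolios to all factors.

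The bound (1) assumes that each unit has very large exposure to at most one factor and that the loading tails are asymptotically independent. The last term, which reflects cross-exposures, is left unevaluated. Their rotate-and-threshold extension assumes that some orthonormal rotation nearly separates the large loadings.

We show that a suitable oblique rotation always exists and can be found by convex optimization. After thresholding, each portfolio has unit estimated exposure to its own factor and none to the others. We call these portfolios *hedged proximate factors*. Under Assumptions 1–3 below, for $m\ge K$ and every $\varepsilon>0$, our main result is

$$
P\Big(\rho\ge K-(1+\varepsilon)\sum_{j=1}^K\frac{\bar\sigma^2}{\bar\sigma^2+(m-K+1)u_j^2(\tau)}\Big)\ge\big(1-G_m(\tau)\big)^K-o(1).\tag{2}
$$

Here $G_m(\tau)=e^{-\tau}\sum_{l<m}\tau^l/l!$ with $\tau$ small relative to the number of independent units or groups, and $\bar\sigma^2\le(1+h(m))\sigma_e^2$. The number $u_j(\tau)$ is an extreme quantile of the part of loading $j$ that the other loadings cannot offset.

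The result advances on (1) in three ways. First, it needs no separation, tail independence or domain of attraction, and $\underline\gamma$ and the correction term disappear. Second, it has a converse that covers all sparse weights. For i.i.d. loadings from a fixed law and fixed $m\ge K$, hedged factors are consistent whenever any $m$-sparse construction is. Third, the gain is not only in the analysis. The original estimator can be inconsistent without its tail assumptions. With Gaussian loadings and uncorrelated homoskedastic errors, it is strictly beaten by an explicit rotation that we prove optimal.

Two difficulties arise. The estimated rotation depends on the same extreme units that it selects, so the usual theory of order statistics does not apply. We show that the Poisson probability $G_m(\tau)$ survives this selection. In addition, $K-\rho$ often tends to zero, so the error from estimating the loadings must be controlled in relative terms.

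Several ingredients come from earlier work. Portfolios with unit exposure to a single factor are classical (Huberman, Kandel and Stambaugh, 1987). The norm that we minimize is dual to the $k$-support norm of Argyriou, Foygel and Srebro (2012). Askari, d'Aspremont and El Ghaoui (2022) round convex relaxations of rank-$r$ sparse regressions using $r+2$ additional variables. Our Lemma 1 and the comparison in Theorem 1(c) adapt that idea. Lemma 4 is a version of the distribution-free Beta law of Ramponi and Campi (2018), based on the moment argument of Campi and Garatti (2008). We prove it in a form that permits ties and atoms. Wang, Yang and Stufken (2019) select extreme observations for a related purpose in regression with observed covariates. Our contribution is the guarantee for latent factors, its converse, and the comparison with thresholding.

Section 2 presents the estimator and the assumptions. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

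## 2 Model Setup

### 2.1 Estimator

We observe
$$X=\Lambda F^\top+e\in\mathbb R^{N\times T},$$
where $F$ is $T\times K$ and $\Lambda$ has rows $\lambda_i^\top$. The number of factors $K$ is fixed and known, and $N,T\to\infty$. Let $\hat F$ be $\sqrt T$ times the leading $K$ right singular vectors of $X$, and let $\hat\Lambda=X\hat F/T$.

We write $P_A$ for the projection on the column space of $A$, $A_J$ for the rows of $A$ indexed by $J$, and $\iota_j$ for the $j$-th unit vector of $\mathbb R^K$. The norm $\|\cdot\|$ is Euclidean or spectral. For $y\in\mathbb R^N$, $\|y\|_{(k)}^2$ is the sum of the $k$ largest $y_i^2$.

Let $\mathcal W_m$ be the set of $N\times K$ matrices with at most $m$ nonzero entries per column. Weights $W$ give proximate factors $X^\top W$, with generalized correlation and loss
$$\rho(W)=\operatorname{tr}(P_FP_{X^\top W}),\qquad L(W)=K-\rho(W).$$
The benchmark $L^*=\inf_{W\in\mathcal W_m}L(W)$ may use knowledge of $F$. The weights $W^{\rm PX}$ of Pelger and Xiong keep the $m$ largest absolute entries in each column of $\hat\Lambda$.

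Let $K\le m\le N$ and put
$$k=m-K+1.$$
Column $j$ of the hedged weights $\widetilde W$ is constructed in three steps.

1. **Rotate.** Choose $\hat a$ to minimize $\|\hat\Lambda a\|_{(k)}$ subject to $a_j=1$. Put $y=\hat\Lambda\hat a$ and $\hat r_j=\|y\|_{(k)}$.

2. **Threshold.** Let $t$ be the $k$-th largest $|y_i|$. Choose a vertex of the polytope of $\theta\in[0,1]^N$ that satisfy $\theta_i=1$ if $|y_i|>t$, $\theta_i=0$ if $|y_i|<t$, and
$$\sum_i\theta_i=k,\qquad\sum_i\theta_iy_i\hat\lambda_{il}=0\quad(l\ne j).\tag{3}$$

3. **Scale.** Set $\tilde w_{ij}=\theta_iy_i/\hat r_j^2$.

Step 1 is a convex problem in $K-1$ variables. Step 2 is a linear program that only decides how to share weight among units tied at the threshold. For $K=1$ the procedure is ordinary thresholding.

**Lemma 1.** *If $\hat\Lambda$ has rank $K$, the polytope in Step 2 is nonempty, and*
$$\widetilde W\in\mathcal W_m,\qquad\hat\Lambda^\top\widetilde W=I_K,\qquad\|\tilde w_j\|\le1/\hat r_j.$$

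For intuition, let $K=m=2$ and suppose that two dominant units have loadings $(c,A)$ and $(c,-A)$. When $A$ is much larger than $c$, either unit alone is a poor proxy for factor 1. The rotation leaves them tied, and Step 2 holds them in equal amounts. This cancels their exposure to factor 2.

### 2.2 Assumptions

**Assumption 1 (Strong factors).** $F^\top F/T\to_pI_K$ and $\Lambda^\top\Lambda/N\to_pS=\operatorname{diag}(s_1,\dots,s_K)$, where $s_1>\dots>s_K>0$.

This is a normalization of the usual condition that $\Sigma_F\Sigma_\Lambda$ has distinct positive eigenvalues (Bai, 2003).

**Assumption 2 (Errors).** There are deterministic symmetric matrices $\Sigma_e$, with eigenvalues in a fixed compact subset of $(0,\infty)$, such that
$$\delta=\max_{|J|\le2Km}\Big(\big\|e_Je_J^\top/T-\Sigma_{e,JJ}\big\|+\big\|e_JF/T\big\|\Big)\to_p0.$$

Under exponential tail and mixing conditions, the entries of these matrices are uniformly $O_p(\sqrt{\log N/T})$ (Fan, Liao and Mincheva, 2013). Then $m^2\log N=o(T)$ suffices. Assumption 2 plays the role of the light-tail condition in Pelger and Xiong (2018). We do not derive it from the moment conditions of their working paper. Unless stated otherwise, $m$ may grow with $N$. Define
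$$\underline\sigma^2=\lambda_{\min}(\Sigma_e),\qquad\bar\sigma^2=\max_{|J|\le m}\lambda_{\max}(\Sigma_{e,JJ}).$$
In (1), $\sigma_e^2$ bounds the error variances, and $h(m)\sigma_e^2$ bounds the Frobenius norm of the off-diagonal part of any $m\times m$ principal submatrix. Hence $\bar\sigma^2\le(1+h(m))\sigma_e^2$.

**Assumption 3 (Sampling of loadings).** The units form $n\to\infty$ groups of equal size whose arrays of loadings are i.i.d. The common law may depend on $N$.

Dependence within a group and across the $K$ coordinates is unrestricted. Independent units correspond to $n=N$. Assumption 3 is not needed for Theorem 1.

## 3 Theoretical Results

### 3.1 Arbitrary Loadings

The accuracy of sparse factors is governed by
$$r_j=\min_{a:\,a_j=1}\|\Lambda a\|_{(k)}.$$
This is the size of the largest loadings on factor $j$ after the other loadings have offset them as far as possible.

Let $H=F^\top\hat F/T$, and let $F^\circ=F(H^\top)^{-1}$ be the rotation of the population factors that corresponds to $\hat\Lambda$. Let $\ell_j(w)$ be one minus the squared uncentered sample correlation between $F^\circ\iota_j$ and $X^\top w$.

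**Theorem 1.** *Under Assumptions 1 and 2 with $K\le m\le N$:*

*(a) The hedged weights satisfy*
$$L(\widetilde W)\le(1+o_p(1))\sum_{j=1}^K\frac{\bar\sigma^2}{\bar\sigma^2+r_j^2}.$$

*(b) All sparse weights are subject to*
$$L^*\ge(1-o_p(1))\,\frac{k\,\underline\sigma^2}{Km+\underline\sigma^2/s_K}\sum_{j=1}^K\frac1{r_j^2}.$$

*(c) For each $j$, with the infimum over all $w$ having at most $m$ nonzero entries,*
$$\ell_j(\tilde w_j)\le(1+o_p(1))\,\frac{\bar\sigma^2}{\underline\sigma^2}\,\frac{m+\underline\sigma^2/s_K}{m-K+1}\,\inf_w\ell_j(w).$$

Thus $L(\widetilde W)$ is within a constant factor of $L^*$ for all loadings that satisfy Assumption 1. If $\Sigma_e=\sigma^2I_N$, each hedged factor is within a factor $1+O(1/m)+o_p(1)$ of the best $m$-unit portfolio for that factor.

### 3.2 Multi-Factor Extreme Value Bound

Let $M_g(a)$ be the largest $|\lambda_i^\top a|$ in group $g$. For $0<\tau<n$, define
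$$Q(a)=\max\{u\ge0:P(M_1(a)\ge u)\ge\tau/n\},\qquad u_j(\tau)=\inf_{a:\,a_j=1}Q(a).$$

**Theorem 2 (Main result).** *Let Assumptions 1–3 hold with $K\le m\le N$. Let $\tau>0$, possibly depending on $N$, satisfy $\tau/n\to0$. For every fixed $\varepsilon\in(0,1)$:*

*(a) The hedged weights satisfy*
$$P\Big(\rho(\widetilde W)\ge K-(1+\varepsilon)\sum_{j=1}^K\frac{\bar\sigma^2}{\bar\sigma^2+k\,u_j^2(\tau)}\Big)\ge\big(1-G_m(\tau)\big)^K-o(1).$$

*(b) Conversely, with $1/0=\infty$,*
$$P\Big(\sup_{W\in\mathcal W_m}\rho(W)\le K-\frac{(1-\varepsilon)\,\underline\sigma^2}{Km+\underline\sigma^2/s_K}\sum_{j=1}^K\frac1{u_j^2(\tau)}\Big)\ge e^{-K\tau}-o(1).$$

For independent units, $G_m$ is the classical limit law of the $m$-th largest observation (Leadbetter, Lindgren and Rootzén, 1983). The probability in (a) is then the leading term of (1), with nothing subtracted. It has product form even when the tails are dependent.

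For i.i.d. units, $u_j(\tau)$ equals the marginal quantile of $|\lambda_{ij}|$, which corresponds to $\sqrt{s_j}\,u_{j,N}(\tau)$ in (1), in two leading cases.

- The loadings are centered elliptical with covariance $S$. Then $\lambda_i^\top a$ is distributed as $(a^\top Sa/s_j)^{1/2}\lambda_{ij}$, and $a^\top Sa\ge s_j$. This includes the tail-dependent multivariate $t$ law, which (1) excludes.
- Given the other coordinates, $\lambda_{ij}$ is unimodal and symmetric about zero. Adding a constant then cannot reduce $P(|\lambda_{ij}|\ge u)$.

For example, let the loadings be uniform on $\prod_j[-c_j,c_j]$ with $c_j^2=3s_j$. Letting $\tau\to\infty$ slowly gives, for fixed $m\ge K$,
$$\rho(\widetilde W)\ge K-\sum_j\frac{\bar\sigma^2}{\bar\sigma^2+kc_j^2}-o_p(1).$$

The proof of (a) does not require the groups to exhaust the cross-section. It is also unaffected by an $o(1)$ change of their joint law in total variation. It therefore covers stationary $\beta$-mixing loadings, using $n$ blocks separated by gaps of length $q$ with $n\beta(q)\to0$.

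**Corollary 1.** *Let Assumptions 1 and 2 hold, let $m\ge K$ be fixed, and let the $\lambda_i$ be i.i.d. from a fixed law. The following are equivalent:*

1. *$\rho(\widetilde W)\to_pK$.*
2. *$\sup_{W\in\mathcal W_m}\rho(W)\to_pK$.*
3. *$\lambda_1^\top a$ has unbounded support for every $a\neq0$.*

### 3.3 Comparison with Thresholding

The change of estimator is necessary, because Corollary 1 is false for $W^{\rm PX}$.

**Proposition 1.** *Let $m\ge K\ge2$ be fixed. There is a law of i.i.d. loadings with finite fourth moments and full support such that, under Assumptions 1 and 2,*
$$L(\widetilde W)\to_p0\qquad\text{but}\qquad1/L(W^{\rm PX})=O_p(1).$$

Gaussian loadings are favorable to $W^{\rm PX}$, since its cross-exposures are asymptotically negligible. In that case (1) has $m$ where our bound has $m-K+1$, so Theorem 2(a) alone does not dominate (1). A different rotation, however, improves strictly on $W^{\rm PX}$.

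Let $\hat S=\hat\Lambda^\top\hat\Lambda/N$, which is diagonal. Choose a $K\times K$ matrix $\hat U$ with columns of unit length such that
$$\hat U\hat U^\top=K\hat S^{-1/2}/\operatorname{tr}\hat S^{-1/2}.$$
It exists because any $K$ positive numbers with sum $K$ are the eigenvalues of a correlation matrix (Horn, 1954). Let $W^{\rm ob}$ keep the $m$ largest absolute entries in each column of $\hat\Lambda\hat S^{-1/2}\hat U$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\Sigma_e=\sigma^2I_N$, i.i.d. $\lambda_i\sim N(0,S)$ and fixed $m\ge1$. Then*
$$2m\log N\cdot L(W^{\rm PX})\to_p\sigma^2\sum_j\frac1{s_j},$$
*while both $2m\log N\cdot L(W^{\rm ob})$ and $2m\log N\cdot L^*$ converge in probability to*
$$\frac{\sigma^2}K\Big(\sum_j\frac1{\sqrt{s_j}}\Big)^2.$$

For $K\ge2$, the ratio of the first limit to the second lies strictly between $1$ and $K$. It approaches $1$ as the $s_j$ coalesce, and $K$ as $s_K/s_{K-1}\to0$. Since $u_j^2(\tau)\sim2s_j\log N$ for fixed $\tau$, this also limits any improvement of Theorem 2. For no estimator can $k$ in (a) be replaced by a constant above $m$. The denominator in (b) cannot be replaced by a constant below $Km$.

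The data can choose among these estimators.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and suppose that*
$$m\max_i\|\lambda_i\|^2\,\|P_{\hat F}-P_F\|^2\to_p0.$$
*Let $\widehat W$ maximize $\operatorname{tr}(P_{\hat F}P_{X^\top W})$ over a finite, possibly data-dependent set $\mathcal C\subset\mathcal W_m$. Then*
$$L(\widehat W)\le(1+o_p(1))\min_{W\in\mathcal C}L(W).$$

Under the conditions of Bai and Ng (2002), $\|P_{\hat F}-P_F\|^2=O_p(1/N+1/T)$. With bounded fourth moments of the loadings and fixed $m$, the extra condition then holds if $N=o(T^2)$. This is also the condition under which the uniform rate for the loadings in Pelger and Xiong (2018) vanishes. With $\mathcal C=\{\widetilde W,W^{\rm ob},W^{\rm PX}\}$, a single estimator satisfies Theorem 2(a), attains the optimum in Theorem 3, and is never worse than $W^{\rm PX}$ to first order.

## 4 Conclusion

With strong factors, well-behaved errors and $m\ge K$, sparse proximate factors do not need separated or tail-independent loadings. A rotation removes the cross-exposures at a cost of $K-1$ units per factor. For i.i.d. groups of loadings, the resulting extreme value bound is explicit and has a converse in the same quantiles. We have determined the exact optimal constant only in the Gaussian model of Theorem 3. Finding it for general loadings, and allowing weak factors, remain open.

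## Appendix: Proofs

The $o_p$ terms below are uniform in the vectors and supports involved. We work on the event, of probability tending to one, that $F$, $\Lambda$, $\hat\Lambda$ and $H$ have rank $K$.

### A.1 Proof of Lemma 1

Let $\Theta=\{\theta\in[0,1]^N:\sum_i\theta_i=k\}$. Then
$$\|\hat\Lambda a\|_{(k)}^2=\max_{\theta\in\Theta}\sum_i\theta_i(\hat\lambda_i^\top a)^2.$$
This function is coercive. It is the maximum of finitely many smooth convex functions, one for each vertex of $\Theta$. Its subdifferential at $\hat a$ therefore consists of the vectors $2\sum_i\theta_iy_i\hat\lambda_i$, where $\theta$ ranges over the maximizers. These are the $\theta\in\Theta$ that equal one where $|y_i|>t$ and zero where $|y_i|<t$. Optimality on $\{a_j=1\}$ means that some subgradient is a multiple of $\iota_j$. Hence the polytope is nonempty.

A vertex has at most $K$ coordinates in $(0,1)$. Otherwise the homogeneous version of the $K$ equations (3) would have a nonzero solution supported on those coordinates, and $\theta$ could move in both directions along it. If no coordinate is fractional, the support has size $k$. If some coordinate is fractional, at most $k-1$ equal one, so the support has size at most $k-1+K=m$.

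By (3), $\hat\Lambda^\top\tilde w_j$ is a multiple of $\iota_j$. The multiple is one because $\hat a^\top\hat\Lambda^\top\tilde w_j=\sum_i\theta_iy_i^2/\hat r_j^2=1$. Finally, $\|\tilde w_j\|^2\le\sum_i\theta_iy_i^2/\hat r_j^4=\hat r_j^{-2}$. ∎

### A.2 A relative-error expansion

**Lemma 2.** *Under Assumptions 1 and 2, write $\hat\Lambda=\Lambda H+E$ with $E=e\hat F/T$. For a suitable choice of the signs of the columns of $\hat F$,*
$$H\to_pI_K,\qquad\hat S\to_pS,\qquad\max_{|J|\le Km}\|E_J\|\to_p0.$$

*Proof.* Every entry of $ee^\top/T-\Sigma_e$ is at most $\delta$ in absolute value. Thus $\|e\|^2/(NT)\le\|\Sigma_e\|/N+\delta\to_p0$. Put $V=F(F^\top F)^{-1/2}$. Assumption 1 gives $X^\top X/(NT)=VSV^\top+o_p(1)$ in spectral norm. The $s_j$ are positive and distinct, so the Davis–Kahan theorem gives $\|\hat F-F\|/\sqrt T\to_p0$ after a choice of signs. Hence $H\to_pI_K$. Since $\|E\|/\sqrt N\le\|e\|/\sqrt{NT}$, also $\hat S\to_pS$. Finally,
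$$\|E_J\|\le\|e_JF/T\|+\frac{\|e_J\|}{\sqrt T}\frac{\|\hat F-F\|}{\sqrt T}\le\delta+(\|\Sigma_e\|+\delta)^{1/2}o_p(1).\qquad∎$$

The choice of signs does not affect any claim of Section 3.

**Lemma 3.** *Under Assumptions 1 and 2, let $(F',\Lambda')$ be either $(F,\Lambda)$ or $(F^\circ,\hat\Lambda)$. Define*
$$D(x,w)=\|x-\Lambda'^\top w\|^2+w^\top\Sigma_ew.$$
*Uniformly over $x\in\mathbb R^K$ and $w$ with at most $Km$ nonzero entries,*
$$T^{-1}\|F'x-X^\top w\|^2=(1+o_p(1))D(x,w).\tag{4}$$
*Consequently, uniformly over $W\in\mathcal W_m$,*
$$L(W)=(1+o_p(1))\sum_{j=1}^K\min_{w\in\operatorname{span}W}D(\iota_j,w).\tag{5}$$

*Proof.* We have $X=\Lambda'F'^\top+e'$, where $e'=e$ in the first case and $e'=e-EF^{\circ\top}$ in the second. If $w$ is supported on $J$, then
$$F'x-X^\top w=F'(x-\Lambda'^\top w)-e_J'^\top w_J.$$
By Assumption 2 and Lemma 2, the Gram matrix of $[F',-e_J'^\top]/\sqrt T$ is within $o_p(1)$ of $\operatorname{diag}(I_K,\Sigma_{e,JJ})$ in spectral norm, uniformly in $J$. The eigenvalues of the latter matrix are bounded away from zero, which proves (4).

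Next, $F'$ has the same span as $F$, and $F'^\top F'/T\to_pI_K$. Therefore
$$L(W)=\operatorname{tr}\big[(F'^\top F')^{-1}F'^\top(I_T-P_{X^\top W})F'\big]=\frac{1+o_p(1)}T\sum_j\|(I_T-P_{X^\top W})F'\iota_j\|^2.$$
Each summand is the minimum of $\|F'\iota_j-X^\top w\|^2$ over $w\in\operatorname{span}W$, so (4) gives (5). ∎

We also record a lower bound. For $w$ supported on $J$ and any $a\ne0$, we have $a_j=a^\top(\iota_j-\Lambda'^\top w)+(\Lambda'_Ja)^\top w_J$. The Cauchy–Schwarz inequality yields
$$D(\iota_j,w)\ge\frac{a_j^2}{\|a\|^2+\|\Lambda'_Ja\|^2/\underline\sigma^2}.\tag{6}$$

### A.3 Proof of Theorem 1

For both $\Lambda'=\Lambda$ and $\Lambda'=\hat\Lambda$,
$$\|\Lambda'a\|_{(k)}^2\ge\frac kN\|\Lambda'a\|^2\ge k(s_K-o_p(1))\|a\|^2.\tag{7}$$

**Part (a).** Take $\Lambda'=\hat\Lambda$. By Lemma 1,
$$\min_{c\in\mathbb R}D(\iota_j,c\tilde w_j)\le\min_c\Big\{(1-c)^2+\frac{c^2\bar\sigma^2}{\hat r_j^2}\Big\}=\frac{\bar\sigma^2}{\bar\sigma^2+\hat r_j^2}.\tag{8}$$
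By (5), the claim holds with $\hat r_j$ in place of $r_j$. It remains to compare the two.

Put $R^2=\sum_jr_j^{-2}$, which is $O_p(1)$ by (7). By homogeneity, $1/r_j=\sup_{b\ne0}|b_j|/\|\Lambda b\|_{(k)}$. Hence $\|b\|\le R\|\Lambda b\|_{(k)}$. For any $a$, put $b=Ha$. Lemma 2 gives
$$\|\hat\Lambda a\|_{(k)}\ge\|\Lambda b\|_{(k)}-o_p(1)\|b\|\ge(1-o_p(1))\|\Lambda b\|_{(k)},$$
$$|a_j|\le|b_j|+o_p(1)\|b\|\le\big(r_j^{-1}+o_p(R)\big)\|\Lambda b\|_{(k)}.$$
Taking the supremum of the ratio shows that $\hat r_j^{-2}\le r_j^{-2}+o_p(R^2)$.

The function $\psi(x)=\bar\sigma^2x/(1+\bar\sigma^2x)$ is increasing and $\bar\sigma^2$-Lipschitz on $[0,\infty)$. Also $\sum_j\psi(r_j^{-2})\ge\bar\sigma^2R^2/(1+\bar\sigma^2R^2)$. Thus
$$\sum_j\psi(\hat r_j^{-2})\le(1+o_p(1))\sum_j\psi(r_j^{-2}),$$
which proves (a).

**Part (b).** Take $\Lambda'=\Lambda$, and let $a$ attain $r_j$. If $|J|\le M$ with $M\ge k$, then $\|\Lambda_Ja\|^2\le(M/k)r_j^2$. By (6) and (7), every $w$ with at most $M$ nonzero entries satisfies
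$$D(\iota_j,w)\ge(1-o_p(1))\frac{k\,\underline\sigma^2}{(M+\underline\sigma^2/s_K)\,r_j^2}.\tag{9}$$
Apply this with $M=Km$ in (5).

**Part (c).** Take $\Lambda'=\hat\Lambda$. By (4), $\ell_j(w)=(1+o_p(1))\min_cD(\iota_j,cw)$. The derivation of (9) applies with $\hat r_j$ in place of $r_j$ and $M=m$. Compare the result with (8). ∎

### A.4 Order statistics after convex minimization

**Lemma 4.** *Let $f_1,f_2,\dots$ be i.i.d. random convex functions from $\mathbb R^{K-1}$ to $[0,\infty)$. Suppose that $P(f_1(b)\ge v)\ge p$ for every $b$. Let $\varphi_\nu$ be the infimum over $b$ of the sum of the $k$ largest of $f_1(b),\dots,f_\nu(b)$, using all terms if $\nu<k$. With $m=k+K-1$,*
$$P(\varphi_\nu<kv)\le P\big(\operatorname{Bin}(\nu,p)\le m-1\big).$$

*Proof.* The right side equals one if $\nu<m$, so let $\nu\ge m$. Write $[\nu]=\{1,\dots,\nu\}$.

Fix $\eta>0$ and put $\tilde f_i=f_i+\eta\xi_i$, where the $\xi_i$ are i.i.d. uniform on $[0,1]$ and independent of the $f_i$. For $|J|\ge k$, let $\Phi_J(b)$ be $\eta\|b\|^2$ plus the sum of the $k$ largest $\tilde f_i(b)$ with $i\in J$. This function is strictly convex and coercive, so it has a unique minimizer $b_J$.

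We use the following locality property. Suppose that $J\subset[\nu]$, $|J|\ge k$, and at a point $b$ all values indexed by $J$ strictly exceed all the others. By continuity, $\Phi_J=\Phi_{[\nu]}$ near $b$. By convexity, $b=b_J$ if and only if $b=b_{[\nu]}$.

*Step 1: exactly one set of size $m$ leads.* Almost surely, no $K+1$ of the $\tilde f_i$ agree at any point. Indeed, given the $f_i$, such an agreement puts the corresponding vector of the $\eta\xi_i$ in the image of
$$(b,s)\mapsto\big(s-f_{i_0}(b),\dots,s-f_{i_K}(b)\big).$$
This is a locally Lipschitz map from $\mathbb R^K$ to $\mathbb R^{K+1}$, so its image is Lebesgue null.

Let $A$ consist of the indices whose value at $b_{[\nu]}$ is at least the $k$-th largest value. Then $k\le|A|\le k-1+K=m$, and $b_{[\nu]}=b_A$ by locality. For each deterministic set $A'$ of size at least $k$, the point $b_{A'}$ does not depend on the $\xi_i$ with $i\notin A'$. The values $\tilde f_i(b_{A'})$ with $i\notin A'$ are therefore almost surely distinct. There are finitely many $A'$, so the same holds for $A$. It follows that the $m$ largest values at $b_{[\nu]}$ strictly exceed the rest.

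For $|J|=m$, put $t_J=\min_{i\in J}\tilde f_i(b_J)$. Say that $J$ *leads* if $\tilde f_i(b_J)<t_J$ for all $i\in[\nu]\setminus J$. By locality, $J$ leads exactly when it indexes the $m$ largest values at $b_{[\nu]}$, and then $b_J=b_{[\nu]}$. Thus almost surely exactly one set leads.

*Step 2: an exact law.* Let $\tilde f_0$ be an independent copy, and put
$$V_J=P\big(\tilde f_0(b_J)\ge t_J\,\big|\,\tilde f_i,\ i\in J\big).$$
Given the functions in $J$, the set $J$ leads with probability $(1-V_J)^{\nu-m}$. Step 1 and exchangeability give
$$\binom\nu mE\big[(1-V_{[m]})^{\nu-m}\big]=1\qquad\text{for every }\nu\ge m.$$
The density $mx^{m-1}$ on $[0,1]$ satisfies the same identities. A law on $[0,1]$ is determined by its moments, so this is the density of $V_{[m]}$.

*Step 3: conclusion.* If $\min\Phi_{[\nu]}<kv$, the $k$-th largest value at $b_{[\nu]}$ is below $v$. The leading set then has $t_J<v$. Since $\tilde f_0\ge f_0$, it also has $V_J\ge p$. Hence
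$$P\big(\min\Phi_{[\nu]}<kv\big)\le\binom\nu m\int_p^1(1-x)^{\nu-m}mx^{m-1}\,dx=P\big(\operatorname{Bin}(\nu,p)\le m-1\big).$$
As $\eta\downarrow0$, $\min\Phi_{[\nu]}$ decreases to $\varphi_\nu$. This proves the lemma. ∎

### A.5 Proof of Theorem 2

**Part (a).** Extend the groups to an infinite i.i.d. sequence. For each $j$, identify $\{a:a_j=1\}$ with $\mathbb R^{K-1}$. Lemma 4 applies with $f_g=M_g^2$, $v=u_j^2(\tau)$ and $p=\tau/n$. Denote the resulting infimum by $\varphi_\nu^{(j)}$. Distinct groups attain their maxima at distinct units, so $r_j^2\ge\varphi_n^{(j)}$. Moreover, $\varphi^{(j)}$ cannot decrease when a group is added.

Put $\zeta=(n(1+\tau))^{-1/4}$, and let $\nu$ be an independent Poisson variable with mean $(1-\zeta)n$. The first $\nu$ groups form a Poisson point process on the space of loading arrays. The events
$$\mathcal A_j=\{\varphi_\nu^{(j)}\ge ku_j^2(\tau)\}$$
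are increasing in this process. Since $\operatorname{Bin}(\nu,\tau/n)$ is Poisson with mean $(1-\zeta)\tau$, Lemma 4 gives $P(\mathcal A_j)\ge1-G_m((1-\zeta)\tau)$.

The Harris–FKG inequality states that increasing events of a Poisson process are nonnegatively correlated (Last and Penrose, 2017, Chapter 20). Applying it repeatedly gives
$$P\big(r_j^2\ge ku_j^2(\tau)\text{ for all }j\big)\ge\big(1-G_m((1-\zeta)\tau)\big)^K-P(\nu>n).$$

By Chebyshev's inequality, $P(\nu>n)\le((1+\tau)/n)^{1/2}\to0$. Poisson laws with means $\mu$ and $\mu'$ have Hellinger affinity $\exp(-(\sqrt\mu-\sqrt{\mu'})^2/2)$, so their total variation distance is at most $|\sqrt\mu-\sqrt{\mu'}|$. Therefore
$$|G_m((1-\zeta)\tau)-G_m(\tau)|\le\zeta\sqrt\tau\le((1+\tau)/n)^{1/4}\to0.$$
Theorem 1(a) completes the proof.

**Part (b).** Fix $N$ and $\eta>0$. Choose $a^{(j)}$ with $a^{(j)}_j=1$ and $Q(a^{(j)})\le u_j(\tau)+\eta$. By definition, $P(M_1(a)>Q(a))\le\tau/n$. With probability at least $(1-K\tau/n)^n$, we therefore have $M_g(a^{(j)})\le u_j(\tau)+\eta$ for all $g$ and $j$. On that event $r_j\le\sqrt k\,(u_j(\tau)+\eta)$ for all $j$. Letting $\eta\downarrow0$ gives
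$$P\big(r_j^2\le ku_j^2(\tau)\text{ for all }j\big)\ge(1-K\tau/n)^n=e^{-K\tau}-o(1).$$
Now apply Theorem 1(b). ∎

### A.6 Proof of Corollary 1

Statement 1 implies statement 2. If statement 3 fails, then $|\lambda_1^\top a|\le c$ almost surely for some $c$ and some $a$ with a coordinate $a_j=1$. Then $r_j\le\sqrt k\,c$, and Theorem 1(b) rules out statement 2.

Suppose that statement 3 holds, and fix $c$. The open sets $\{a:|x^\top a|>c+1\}$, with $x$ in the support of $\lambda_1$, cover the unit sphere. Choose a finite subcover. With probability tending to one, each of its points $x$ lies within distance one of some $\lambda_i$. Then $\max_i|\lambda_i^\top a|>c$ whenever $\|a\|\ge1$. Hence every $r_j\to_p\infty$, and Theorem 1(a) gives statement 1. ∎

### A.7 Proof of Proposition 1

Let $z_i$ be i.i.d. vectors with independent coordinates. The first coordinate is Student $t_5$ scaled to unit variance, and the others are standard normal. Let $O$ be orthogonal with first column $K^{-1/2}(1,\dots,1)^\top$, and put $\lambda_i=S^{1/2}Oz_i$. This law has covariance $S$, finite fourth moments and full support. Corollary 1 gives $L(\widetilde W)\to_p0$.

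We have $\max_i|z_{i1}|=O_p(N^{1/5})$, and the other coordinates are uniformly $O_p(\sqrt{\log N})$. By Lemma 2, uniformly in $i$ and $j$,
$$\hat\lambda_{ij}=\sqrt{s_j/K}\,z_{i1}+o_p(N^{1/5}).$$
The $m+1$ largest values of $|z_{i1}|/N^{1/5}$ converge jointly in law to a constant times $(\Gamma_l^{-1/5})_{l\le m+1}$, where the $\Gamma_l$ are unit-rate Poisson arrival times. These limits are almost surely distinct. With probability tending to one, all columns of $W^{\rm PX}$ are therefore supported on the set $J$ of the $m$ largest $|z_{i1}|$.

Take $a=S^{-1/2}O\iota_2$, so that $\lambda_i^\top a=z_{i2}$. The set $J$ is independent of the second coordinates, so $Z=\|\Lambda_Ja\|^2$ has the $\chi_m^2$ law. Summing (6) over $j$ and using (5) gives
$$L(W^{\rm PX})\ge(1-o_p(1))\frac{\|a\|^2}{\|a\|^2+Z/\underline\sigma^2}.\qquad∎$$

### A.8 Proof of Theorem 3

When $\Sigma_e=\sigma^2I_N$, the minimization in (5) is a ridge regression. It gives
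$$L(W)=(1+o_p(1))\operatorname{tr}\big[(I_K+\Lambda^\top P_W\Lambda/\sigma^2)^{-1}\big].\tag{10}$$

Put $z_i=S^{-1/2}\lambda_i$ and $b_N=\sqrt{2\log N}$. Gaussian tail bounds give $\max_i\|z_i\|/b_N\to_p1$. They also show that the $m$-th largest $|z_i^\top v|/b_N$ tends to one in probability for each unit vector $v$. A finite net and the bound on $\max_i\|z_i\|$ make this convergence uniform in $v$. By Lemma 2, the rows of $\hat\Lambda\hat S^{-1/2}$ are $z_i+o_p(b_N)$, uniformly in $i$.

Let $U$ be a possibly random matrix with unit columns $v_j$ and $\|U^{-1}\|=O_p(1)$. Obtain $W$ by thresholding $\hat\Lambda\hat S^{-1/2}U$ and scaling the columns to unit length. A unit selected for column $j$ has $|z_i^\top v_j|=b_N(1+o_p(1))$. Hence $z_i=\pm b_Nv_j+o_p(b_N)$, and its weight is $\pm m^{-1/2}+o_p(1)$ with the same sign.

Since $\|v_j\pm v_l\|\ge\sqrt2/\|U^{-1}\|$ for $j\ne l$, the supports are disjoint with probability tending to one. On that event,
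$$W^\top W=I_K,\qquad\Lambda^\top W=\sqrt m\,b_N\big(S^{1/2}U+o_p(1)\big).$$
By (10),
$$mb_N^2L(W)=\sigma^2\operatorname{tr}\big[S^{-1}(UU^\top)^{-1}\big]+o_p(1).$$
The choices $U=I_K$ and $U=\hat U$ give the limits for $W^{\rm PX}$ and $W^{\rm ob}$.

For the lower bound, let $J$ index the nonzero rows of any $W\in\mathcal W_m$, so that $|J|\le Km$. Put $A=I_K+\Lambda_J^\top\Lambda_J/\sigma^2$. Since $\Lambda^\top P_W\Lambda\preceq\Lambda_J^\top\Lambda_J$, equation (10) gives $L(W)\ge(1-o_p(1))\operatorname{tr}A^{-1}$. The Cauchy–Schwarz inequality for traces, used as in A-optimal design, yields
$$\big(\operatorname{tr}S^{-1/2}\big)^2\le\operatorname{tr}(A^{-1})\operatorname{tr}(S^{-1}A).$$
Finally, uniformly in $J$,
$$\operatorname{tr}(S^{-1}A)=\operatorname{tr}S^{-1}+\sigma^{-2}\sum_{i\in J}\|z_i\|^2\le(1+o_p(1))Kmb_N^2/\sigma^2.$$
This gives the matching lower bound on $L^*$. ∎

### A.9 Proof of Proposition 2

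Let $\hat L(W)=K-\operatorname{tr}(P_{\hat F}P_{X^\top W})$. In the Frobenius norm,
$$\sqrt{L(W)}=\|(I_T-P_{X^\top W})P_F\|_{\rm Fr},$$
and the same identity holds for $\hat L$ with $\hat F$. Thus
$$\big|\sqrt{\hat L(W)}-\sqrt{L(W)}\big|\le\sqrt{2K}\,\|P_{\hat F}-P_F\|.$$
Equations (5) and (6) with $a=\iota_1$ give
$$L^*\ge\frac{1-o_p(1)}{1+Km\max_i\|\lambda_i\|^2/\underline\sigma^2}.$$
By Assumption 1, $\max_i\|\lambda_i\|$ is bounded away from zero with probability tending to one. The hypothesis therefore implies that $\hat L(W)/L(W)\to_p1$ uniformly on $\mathcal W_m$. Since $\widehat W$ minimizes $\hat L$ over $\mathcal C$, the claim follows. ∎

## References

Argyriou, A., Foygel, R. and Srebro, N. (2012). Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems* 25.

Askari, A., d'Aspremont, A. and El Ghaoui, L. (2022). Approximation bounds for sparse programs. *SIAM Journal on Mathematics of Data Science* 4. arXiv:2102.06742.

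Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization* 19.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B* 75.

Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics* 76.

Huberman, G., Kandel, S. and Stambaugh, R. F. (1987). Mimicking portfolios and exact arbitrage pricing. *Journal of Finance* 42.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

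Pelger, M. and Xiong, R. (2018). Interpretable sparse proximate factors for large dimensions. Presentation, 9th Western Conference in Financial Mathematics. Working paper: arXiv:1805.03373.

Pelger, M. and Xiong, R. (2022). Interpretable sparse proximate factors for large dimensions. *Journal of Business & Economic Statistics* 40.

Ramponi, F. A. and Campi, M. C. (2018). Expected shortfall: Heuristics and certificates. *European Journal of Operational Research* 267.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* 114.
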